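\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\WSO}{\mathsf{WSO}}
\newcommand{\wSubgTrans}{\mathsf{WSubgTrans}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
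\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\allowdisplaybreaks

\title{A Short Proof of Weighted Subgaussian Transference\\ via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quasi-Monte Carlo point sets can be extracted from random samples by halving them repeatedly with low-discrepancy colorings. Chen, Jiang and Kirk \cite{CJK25}, building on Bansal and Jiang \cite{BJ25}, bounded the mean squared error of this construction by a weighted smoothed-out variation of the integrand. Existing analyses rely on the Hlawka--Zaremba formula or, in the unweighted case, on Haar expansions and an equivalence of seminorms.

We give a short, self-contained proof that needs none of these. Parseval's identity reduces the theorem to a single Fourier character, and a telescoping sum expresses that character through the boxes that the algorithm balances. We also show that the constant implicit in the theorem cannot be independent of the dimension, and that our proof gives an absolute constant once the box weights are adjusted.
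\end{abstract}

\section{Introduction}

Many computations in statistics, physics and finance come down to an integral $\int_{[0,1]^d} f(\bx)\,d\bx$ in a large number of variables. The usual estimate is the average of $f$ over a set $A$ of $n$ points, whose error is
\[
\err(A,f):=\frac1{|A|}\sum_{\bz\in A}f(\bz)-\int_{[0,1]^d}f(\bx)\,d\bx .
\]
\emph{Monte Carlo (MC) methods} draw the points independently and have mean squared error $\sigma(f)^2/n$, where $\sigma(f)^2$ is the variance of $f$. \emph{Quasi-Monte Carlo (QMC) methods} spread the points more evenly. By the Koksma--Hlawka inequality, they achieve squared error $n^{-2}(\log n)^{O(d)}$ times the squared Hardy--Krause variation of $f$; see \cite{DKS13}.

\subsection{Smoothed-Out Variation via Combinatorial Discrepancy}

The squared Hardy--Krause variation charges a frequency $k$ in proportion to $k^2$. Bansal and Jiang \cite{BJ25} found a randomized construction for which the charge is only $|k|$, and called the resulting quantity the \emph{smoothed-out variation}. They start from $n^2$ random points and halve the set $\log n$ times. Each halving uses the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS21} to split all boxes of a randomly shifted dyadic system almost evenly.

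\subsection{The Bound in High Dimension}

\noindent\textbf{Weighted Function Spaces.}
A standard way to control the factor $(\log n)^{O(d)}$ is to give each coordinate a weight $\gamma_j>0$ that reflects its importance \cite{SW98}. Chen, Jiang and Kirk \cite{CJK25} built such weights into the construction. For each output set $A_T$ of their algorithm $\wSubgTrans$, their main theorem states that
\begin{equation}\label{eq:cjk}
\E[\err(A_T,f)^2]\le O\bigg(\frac{d\log(dn)\prod_{j\in[d]}(1+\gamma_j^2\log n)}{n^2}\cdot\sigma_{\WSO}(f)^2\bigg),
\end{equation}
where
\[
\sigma_{\WSO}(f)^2:=\sum_{\bk\ne\mathbf 0}|\widehat f(\bk)|^2\sum_{\emptyset\ne u\subseteq[d]}\ \prod_{j\in u}\frac{|k_j|}{\gamma_j^2}.
\]

\smallskip
\noindent\textbf{Existing Proofs.}
The proofs in \cite{BJ25,CJK25} begin with the Hlawka--Zaremba formula, which expresses the error through mixed derivatives of $f$ and discrepancies of anchored boxes. They discretize this formula, pass from anchored to dyadic boxes by a structured decomposition matrix, and estimate the action of that matrix on Fourier series.

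The simplest previous analysis that we know is due to Chen, Jha and Jiang \cite{CJJ26}; it treats the unweighted case and is reused in \cite{EJJ26}. It expands $f$ in the Haar basis and bounds the coarse and fine parts separately by a Haar--Besov seminorm. A further theorem shows that this seminorm, averaged over shifts, is equivalent to the smoothed-out variation. All of these analyses of the halving construction quote the subgaussianity of the coloring as a black box.

\subsection{Our Contributions}

We give a direct proof of the theorem of Chen, Jiang and Kirk, for their algorithm and for arbitrary weights. Below, $h$ is the depth of the dyadic system. They take $h=O(\log(dn))$, nominally $\lceil\log_2(dn)\rceil$, and we allow any $h\ge\log_2 n$.

\begin{restatable}[Weighted subgaussian transference]{theorem}{MainThm}\label{thm:main}
For every real $f\in L^2([0,1]^d)$, each output set $A_T$ of $\wSubgTrans$ satisfies
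\[
\E[\err(A_T,f)^2]\le O\bigg(\frac{dh\prod_{j\in[d]}(1+\gamma_j^2h)}{n^2}\cdot\sum_{\bk\ne\mathbf 0}|\widehat f(\bk)|^2\sum_{\emptyset\ne u\subseteq[d]}\ \prod_{j\in u}\frac{8\pi|k_j|}{\gamma_j^2}\bigg),
\]
with an absolute implied constant. In particular, for $h=O(\log(dn))$ the bound \eqref{eq:cjk} holds with an implied constant that depends only on $d$.
\end{restatable}

The idea is to use the random shift first. The output is a uniformly random translate of a point set, so Parseval's identity removes $f$ from the problem and leaves one character $\chi_{\bk}(\bx)=e^{2\pi\mathrm i\langle\bk,\bx\rangle}$. A character is bounded, Lipschitz, and a product of functions of one variable, so it can be handled by hand. If $\lceil x\rceil_\ell$ denotes $x\in(0,1]$ rounded up to a multiple of $2^{-\ell}$, then
\begin{equation}\label{eq:telescope}
\chi_k(\lceil x\rceil_h)=1+\sum_{\ell=1}^h\Big(\chi_k(\lceil x\rceil_\ell)-\chi_k(\lceil x\rceil_{\ell-1})\Big).
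\end{equation}
The sum is a combination of indicators of dyadic intervals, and its squared coefficients add up to at most $8\pi|k|$. The algorithm is designed to integrate such combinations well. Multiplying \eqref{eq:telescope} over the coordinates then gives the theorem.

Thus no derivatives, anchored boxes, wavelets or intermediate function spaces are needed. We also prove what we use about the walk, so the only outside tools in the proof are Parseval's identity and Hoeffding's lemma.

\smallskip
\noindent\textbf{The Implied Constant.}
Theorem~\ref{thm:main} displays two constants per coordinate, $h/\log n$ and $8\pi$, that are not visible in \eqref{eq:cjk}. The argument of \cite{CJK25} incurs such constants too (Remark~\ref{rem:constants}). In fact, \eqref{eq:cjk} is false in general if its implied constant is read as absolute (Proposition~\ref{prop:lower}). After a change of the box weights, however, our proof gives \eqref{eq:cjk} exactly as written with an absolute constant, and even with $\log n$ in place of $d\log(dn)$ (Theorem~\ref{thm:damped}). Neither result is needed for Theorem~\ref{thm:main}.

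\smallskip
\noindent\textbf{Sources of the Ideas.}
Applying Parseval's identity to a random translate is classical \cite{Ken48,BCGT09}, and \eqref{eq:telescope} is the usual chaining decomposition. Bansal and Jiang already use the shift to make frequencies orthogonal. They also arrive at the same endpoint differences, and at the $O(|k|)$ estimate, by way of their decomposition matrix. Our point is that these can be written down at once if one reduces to a character first.

Bounding the error of one function by its coefficients in the balanced features is the viewpoint of kernel thinning \cite{DM22}. The orthogonality of the halving rounds appears in \cite[Proposition 4.7]{CJJ26}. Lemma~\ref{lem:walk} is a version of the theorem of \cite{ALS21}, in the ridge regression form of \cite{HSSZ24,ADMR22}.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:algorithm} recalls the construction, Section~\ref{sec:dimension} treats the dependence of the constant on $d$, and Section~\ref{sec:discussion} notes some limitations. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, and the results of Section~\ref{sec:dimension} in Appendix~\ref{app:dimension}.

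\section{The Construction for Weighted Spaces}\label{sec:algorithm}

We fix notation in Subsection~\ref{subsec:notation} and describe the algorithm of \cite{CJK25} in Subsection~\ref{subsec:algorithm}.

\subsection{Notation}\label{subsec:notation}

Logarithms are to base $2$, $n\ge2$ is a power of $2$, $h\ge\log n$ is an integer, and $[d]=\{1,\dots,d\}$. We identify $(0,1]^d$ with the torus, so translations are taken modulo $1$, and put $\widehat f(\bk)=\int f\chi_{-\bk}$ for $\bk\in\Z^d$. The norm $\|\cdot\|$ is Euclidean, $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors, and $\be_i$ is the $i$th standard basis vector.

\smallskip
\noindent\textbf{Dyadic Boxes.}
Let $\D_\ell$ be the partition of $(0,1]$ into $2^\ell$ left-open intervals of equal length. Let $\D_{\le h}^{\otimes d}$ consist of the boxes $B=B_1\times\dots\times B_d$ with all sides in $\D_0\cup\dots\cup\D_h$.

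\smallskip
\noindent\textbf{Weights and Incidence Vectors.}
Given $\gamma_1,\dots,\gamma_d>0$, put
\[
\gamma(B):=\prod_{j:\,B_j\ne(0,1]}\gamma_j,\qquad
\phi(\bz):=\big(\gamma(B)\ind_B(\bz)\big)_{B\in\D_{\le h}^{\otimes d}}.
\]
Each coordinate of $\bz$ lies in one interval of each level, so for every $\bz$,
\[
\|\phi(\bz)\|^2=\prod_{j\in[d]}(1+\gamma_j^2h)=:P.
\]

\subsection{\texorpdfstring{$\wSubgTrans$}{WSubgTrans} Algorithm}\label{subsec:algorithm}

The colorings come from the following walk, whose input is a list of vectors $\bv_1,\dots,\bv_N\in\R^m$ of norm at most $1$. Its parameter is $\lambda=30\log(mN/\delta)$, where $n^{-O(1)}\le\delta\le1/2$.

\begin{algorithm}[H]
\caption{\textsf{Self-Balancing Walk} \cite{ALS21}}\label{alg:walk}
\begin{algorithmic}[1]
\State $\bw_0\gets\mathbf 0$
\For{$i=1,\dots,N$}
\State \textbf{fail} if $|\langle\bw_{i-1},\bv_i\rangle|>\lambda$ or $\|\bw_{i-1}\|_\infty>\lambda$
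\State draw $c_i\in\{\pm1\}$ with mean $-\langle\bw_{i-1},\bv_i\rangle/\lambda$, and set $\bw_i\gets\bw_{i-1}+c_i\bv_i$
\EndFor
\end{algorithmic}
\end{algorithm}

The full algorithm splits every set in two and recurses on both halves, ending with $n$ sets of size $n$. We follow any one fixed branch of this recursion.

\begin{algorithm}[H]
\caption{One branch of $\wSubgTrans$ \cite{CJK25}}\label{alg:main}
\begin{algorithmic}[1]
\State draw a uniform shift $\bs$ and, independently, a set $A_0$ of $n^2$ independent uniform points
\For{$t=0,\dots,T-1$, where $T=\log n$,}
\State list $A_t$ as $\bz_1,\dots,\bz_{2N}$
\State $\bv_i\gets(2P)^{-1/2}\big(\be_{2i-1}-\be_{2i},\ \phi(\bz_{2i-1}-\bs)-\phi(\bz_{2i}-\bs)\big)$ for $i\in[N]$
\State run Algorithm~\ref{alg:walk} on $\bv_1,\dots,\bv_N$; color $\bz_{2i-1}$ with $c_i$ and $\bz_{2i}$ with $-c_i$
\State $A_{t+1}\gets$ the color class prescribed by the branch
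\EndFor
\State \Return $A_T$
\end{algorithmic}
\end{algorithm}

We have to fix three details that \cite{CJK25} leaves open. First, the factor $(2P)^{-1/2}$ ensures $\|\bv_i\|\le1$, because $\langle\phi(\bz),\phi(\bz')\rangle\ge1$ for all $\bz,\bz'$. Second, sets may be listed in the order of sampling or in a uniformly random order, and our upper bounds hold in both cases. Third, a failed walk is repeated on the same list until it succeeds.\footnote{One may instead condition on none of the $n-1$ walks failing. For $\delta\le1/(2n)$ this event has probability at least $1/2$ by \eqref{eq:fail}, so the bound of Theorem~\ref{thm:main} at most doubles.}

Let $\Lambda$ be the largest value of $\lambda$ over all rounds. Since $m\le n^2+2^{(h+1)d}$, we have $\Lambda=O(dh)$. We restate the guarantee, which is proved in Appendix~\ref{app:main} with $3\Lambda$ in place of $O(dh)$.

\MainThm*

\begin{remark}\label{rem:constants}
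The last assertion follows from $1+\gamma_j^2h\le(h/\log n)(1+\gamma_j^2\log n)$, which gives \eqref{eq:cjk} with the constant $O((8\pi h/\log n)^d)$. The proof in \cite{CJK25} suppresses a constant per coordinate at the same two places. It computes $\prod_j(1+\gamma_j^2h)$ and then writes $\log n$ for $h$. It also bounds the analogue of the sum \eqref{eq:onedim} below by $|k|$, although for $k=1$ the first level alone contributes $4$.
\end{remark}

\begin{remark}\label{rem:rescale}
Unit weights give \cite[Theorem 1.1]{BJ25}. For general weights, running the algorithm with $\sqrt{8\pi}\,\gamma_j$ and $h=\log n$ gives the bound $3\Lambda n^{-2}\prod_j(1+8\pi\gamma_j^2\log n)\,\sigma_{\WSO}(f)^2$. If $\sum_{j\ge1}\gamma_j^2<\infty$, this product is $n^{o(1)}$ uniformly in $d$, as in \cite[Remark 2.1]{CJK25}.
\end{remark}

\section{The Dependence of the Constant on the Dimension}\label{sec:dimension}

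This section concerns the reading of \eqref{eq:cjk} in which the implied constant is absolute. Both proofs are in Appendix~\ref{app:dimension}.

\subsection{Damped Weights}

Put $\varepsilon=128/\log n$, and in the definition of $\phi$ replace $\gamma(B)$ by
\begin{equation}\label{eq:damped}
\widetilde\gamma(B):=\prod_{j:\,B_j\ne(0,1]}8\gamma_j|B_j|^{\varepsilon/2},
\end{equation}
where $|B_j|$ is the length of $B_j$. As before, $P$ denotes $\|\phi(\bz)\|^2$. In Algorithm~\ref{alg:walk}, omit the test on $\|\bw_{i-1}\|_\infty$ and take $\lambda=30\log n$. The boxes and all other steps are unchanged.

\begin{theorem}\label{thm:damped}
There is an absolute constant $C$ such that, for all $d$, $n$, all weights and all real $f\in L^2([0,1]^d)$, each output set of the modified algorithm satisfies
\[
\E[\err(A_T,f)^2]\le C\,\frac{\log n\,\prod_{j\in[d]}(1+\gamma_j^2\log n)}{n^2}\cdot\sigma_{\WSO}(f)^2 .
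\]
\end{theorem}

\subsection{A Lower Bound for the Original Weights}

For the unmodified algorithm, the constant in \eqref{eq:cjk} has to be exponential in $d$.

\begin{proposition}\label{prop:lower}
Let $n=2^{d^2}$, let $\gamma_j^2=\frac43\cdot2^{-d}$ for all $j$, and let $f(\bx)=\cos2\pi(x_1+\dots+x_d)$. Run $\wSubgTrans$ with any depth $h$, listing each set in a uniformly random order. As $d\to\infty$,
\[
\E[\err(A_T,f)^2]\ge\frac{1-o(1)}{8n},
\]
whereas the expression inside $O(\cdot)$ in \eqref{eq:cjk} is $O(d^3(3/4)^d/n)$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses three properties of the coloring: it is balanced, it is symmetric, and it satisfies the second moment bound \eqref{eq:round}. Any other coloring with these properties may be substituted.

Because we average over the shift at the outset, we obtain no bound for a fixed shift. The Haar analysis of \cite{CJJ26} gives one, along with a two-sided characterization of the smoothed-out variation. Our constant in Theorem~\ref{thm:damped} is very large, so Remark~\ref{rem:rescale} is the more useful statement for realistic $n$. Finally, the proof of Proposition~\ref{prop:lower} uses the random listing, and we have not proved the same lower bound for the order of sampling.

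\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:algorithm}}\label{app:main}

\subsubsection{Subgaussianity and Transference}

The two lemmas here are versions of known facts, which we prove to keep the argument self-contained. A real random variable $X$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\tau X}\le e^{\sigma^2\tau^2/2}$ for all real $\tau$. In that case $\E X^2\le\sigma^2$ and $\Pr[|X|>x]\le2e^{-x^2/(2\sigma^2)}$.

For the analysis, we let a run of Algorithm~\ref{alg:walk} continue from its first failure onward with the real values $c_i=-\langle\bw_{i-1},\bv_i\rangle/\lambda$. We call this an \emph{extended run}.

\begin{lemma}[Subgaussianity]\label{lem:walk}
Let $\lambda\ge2$, fix $\bth\in\R^m$ and $\br\in\R^N$, and put $a_i=\langle\bth,\bv_i\rangle+r_i$. In an extended run, $\sum_ic_ia_i$ is $(\lambda\|\bth\|^2+2\|\br\|^2)$-subgaussian.
\end{lemma}

\begin{proof}
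Given the past, $\xi_i:=c_i+\langle\bw_{i-1},\bv_i\rangle/\lambda$ has mean zero and lies in an interval of length $2$. Define the deterministic numbers $b_N,\dots,b_1$ by the triangular system
\[
a_i=b_i+\frac1\lambda\sum_{j>i}\langle\bv_i,\bv_j\rangle\,b_j .
\]
Then $\sum_ic_ia_i=\sum_ib_i\xi_i$, which is $\|\bb\|^2$-subgaussian by Hoeffding's lemma. With $\by=\sum_ib_i\bv_i$, the two expressions for $a_i$ give
\begin{align*}
\langle\ba,\bb\rangle&=\|\bb\|^2+\frac{\|\by\|^2-\sum_ib_i^2\|\bv_i\|^2}{2\lambda}\ \ge\ \frac34\|\bb\|^2+\frac{\|\by\|^2}{2\lambda},\\
\langle\ba,\bb\rangle&=\langle\bth,\by\rangle+\langle\br,\bb\rangle\ \le\ \frac\lambda2\|\bth\|^2+\frac{\|\by\|^2}{2\lambda}+\|\br\|^2+\frac14\|\bb\|^2 .
\end{align*}
Hence $\|\bb\|^2\le\lambda\|\bth\|^2+2\|\br\|^2$.
\end{proof}

Applied to the first $i-1$ steps with $\br=\mathbf 0$, the lemma shows that $\langle\bw_{i-1},\bth\rangle$ is $\lambda$-subgaussian whenever $\|\bth\|\le1$. A union bound over the $N(m+1)$ inner products that the walk tests gives
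\begin{equation}\label{eq:fail}
\Pr[\text{failure}]\le2N(m+1)e^{-\lambda/2}\le\delta/N\le1/2 .
\end{equation}
So conditioning on success at most doubles a second moment.

\begin{lemma}[Transference]\label{lem:transfer}
Run Algorithm~\ref{alg:main} with $\bs=\mathbf 0$. Suppose that $g(\bz)=1+\langle\bth,\phi(\bz)\rangle+r(\bz)$, where $\bth$ is a complex vector, $|g|\le1$ and $|r|\le\rho$. Then
\[
n^2\,\E|\err(A_T,g)|^2\le1+2\Lambda P\|\bth\|^2+8n\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $n_t=|A_t|$, and in round $t$ let $\disc_t(g)=\sum_ic_i\big(g(\bz_{2i-1})-g(\bz_{2i})\big)$. Keeping one color class changes the average of $g$ by $\pm\disc_t(g)/n_t$. Negating all signs preserves the law of a successful run, so this change has mean zero given the past. Therefore
\begin{equation}\label{eq:orth}
\E|\err(A_{t+1},g)|^2=\E|\err(A_t,g)|^2+\E|\disc_t(g)|^2/n_t^2 .
\end{equation}
Next, $g(\bz_{2i-1})-g(\bz_{2i})=\langle\sqrt{2P}\,(\mathbf 0,\bth),\bv_i\rangle+r(\bz_{2i-1})-r(\bz_{2i})$. Applying Lemma~\ref{lem:walk} to the real and imaginary parts, and then conditioning on success, we get
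\begin{equation}\label{eq:round}
\E\big[|\disc_t(g)|^2\,\big|\,A_t\big]\le4\Lambda P\|\bth\|^2+8\sum_{\bz\in A_t}|r(\bz)|^2 .
\end{equation}
Now sum \eqref{eq:orth} over $t<T$, using $\E|\err(A_0,g)|^2\le n^{-2}$, $\sum_{t<T}n_t^{-2}\le\frac13n^{-2}$ and $\sum_{t<T}n_t^{-1}\le n^{-1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Reduction to One Character.}
The points of $A_0-\bs$ are independent, uniform, and independent of $\bs$. Hence $A_T=A+\bs$, where $A$ is an output of the unshifted algorithm and is independent of $\bs$. For fixed $A$, the function $\bs\mapsto\err(A+\bs,f)$ has Fourier coefficients $\widehat f(\bk)\,\err(A,\chi_{\bk})$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\E[\err(A_T,f)^2]=\sum_{\bk\ne\mathbf 0}|\widehat f(\bk)|^2\,V(\bk),\qquad V(\bk):=\E|\err(A,\chi_{\bk})|^2 .
\end{equation}
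It therefore suffices to prove, for each $\bk\ne\mathbf 0$, that $n^2V(\bk)\le3\Lambda PW$, where
\[
W:=\sum_{\emptyset\ne u\subseteq[d]}\ \prod_{j\in u}\frac{8\pi|k_j|}{\gamma_j^2}=\prod_{j\in[d]}\Big(1+\frac{8\pi|k_j|}{\gamma_j^2}\Big)-1 .
\]

\smallskip
\noindent\textbf{Telescoping.}
Let $k\in\Z$. The $\ell$th summand of \eqref{eq:telescope} takes a constant value $\alpha_k(I)$ on each $I\in\D_\ell$. This value is zero if $I$ is the right half of its parent. On each of the $2^{\ell-1}$ left halves, its modulus is $|1-\chi_k(2^{-\ell})|\le2\min(1,\pi|k|2^{-\ell})$. Summing a geometric series on each side of $2^\ell=\pi|k|$ gives
\begin{equation}\label{eq:onedim}
\sum_{\ell=1}^h\sum_{I\in\D_\ell}|\alpha_k(I)|^2\le\sum_{\ell\ge1}2\min\big(2^\ell,\ \pi^2k^22^{-\ell}\big)\le8\pi|k| .
\end{equation}
Put $\alpha_k((0,1])=1$ and multiply the identities \eqref{eq:telescope} for $k_1,\dots,k_d$. With rounding applied to each coordinate,
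\[
\chi_{\bk}(\lceil\bz\rceil_h)=\sum_{B\in\D_{\le h}^{\otimes d}}\ind_B(\bz)\prod_{j\in[d]}\alpha_{k_j}(B_j)=1+\langle\bth,\phi(\bz)\rangle,
\]
where $\theta_B=\gamma(B)^{-1}\prod_j\alpha_{k_j}(B_j)$, except that $\theta_B=0$ for the whole cube. Since the weights are products, \eqref{eq:onedim} yields
\begin{equation}\label{eq:theta}
\|\bth\|^2=\prod_{j\in[d]}\Big(1+\frac1{\gamma_j^2}\sum_{\ell=1}^h\sum_{I\in\D_\ell}|\alpha_{k_j}(I)|^2\Big)-1\le W .
\end{equation}

\smallskip
\noindent\textbf{Conclusion.}
The remainder $r(\bz)=\chi_{\bk}(\bz)-\chi_{\bk}(\lceil\bz\rceil_h)$ has modulus at most $2$ and at most $2\pi\|\bk\|_12^{-h}$. Thus $|r|^2\le4\pi\|\bk\|_1/n$, and Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:final}
n^2V(\bk)\le1+2\Lambda P\|\bth\|^2+32\pi\|\bk\|_1 .
\end{equation}
As $P\ge\gamma_j^2$ for every $j$, we have $PW\ge8\pi\|\bk\|_1\ge1$. Hence $n^2V(\bk)\le(2\Lambda+5)PW\le3\Lambda PW$.
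\end{proof}

\subsection{Proofs for Section~\ref{sec:dimension}}\label{app:dimension}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
The walk now makes only $N\le n^2/2$ tests, so it fails with probability at most $2Ne^{-\lambda/2}\le1/2$. Thus \eqref{eq:parseval} and \eqref{eq:final} hold with $\Lambda=30\log n$ and with $\bth$ defined from the weights \eqref{eq:damped}. Since $64\sum_{\ell\ge1}2^{-\varepsilon\ell}\le128/\varepsilon=\log n$, we have
\[
P\le Q:=\prod_{j\in[d]}(1+\gamma_j^2\log n).
\]
Fix $\bk\ne\mathbf 0$, and put $W'=\prod_j(1+|k_j|/\gamma_j^2)-1$ and $K=\prod_j\max(1,|k_j|)$. We must show that $n^2V(\bk)=O(QW'\log n)$.

Since $Q\ge\prod_{j\in u}\gamma_j^2$ for every $u\subseteq[d]$, we have $QW'\ge\max(K,\|\bk\|_1)$. If $K\ge n^2$ or $n<2^{256}$, the trivial bound $V(\bk)\le1$ is therefore enough. Otherwise $\varepsilon\le1/2$ and $K^\varepsilon\le2^{256}$. In \eqref{eq:theta}, level $\ell$ now carries the extra factor $2^{\varepsilon\ell}/64$, and the two geometric series of \eqref{eq:onedim} become
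\[
\sum_{\ell\ge1}\frac{2^{\varepsilon\ell}}{64}\cdot2\min\big(2^\ell,\ \pi^2k^22^{-\ell}\big)\le\frac{4+7}{64}(\pi|k|)^{1+\varepsilon}\le|k|^{1+\varepsilon}.
\]
So $\|\bth\|^2\le\prod_j(1+|k_j|^{1+\varepsilon}/\gamma_j^2)-1\le K^\varepsilon W'\le2^{256}W'$, and \eqref{eq:final} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\gamma$ for the common weight, so that $\gamma^{-2d}=(3/4)^dn$. Then $d\log(dn)=O(d^3)$, $(1+\gamma^2\log n)^d=O(1)$, and $\sigma_{\WSO}(f)^2\le(1+\gamma^{-2})^d=O((3/4)^dn)$. This proves the second assertion.

For the first, take $\bs=\mathbf 0$ and $g=\chi_{(1,\dots,1)}$. By \eqref{eq:parseval} and \eqref{eq:orth}, the mean squared error for $f$ is at least $\E|\disc_{T-1}(g)|^2/(8n^2)$. We show that $\E|\disc_{T-1}(g)|^2\ge(1-o(1))n$. Let $\bz_1,\dots,\bz_{2n}$ be the random list of $A_{T-1}$, and put
\[
a_i=g(\bz_{2i-1})-g(\bz_{2i}),\qquad U_i=\{\bz_{2i-1},\dots,\bz_{2n}\},\qquad q_i=|U_i|=2(n-i+1).
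\]

\smallskip
\noindent\textbf{The Boxes Barely Correlate with $g$.}
The sum $\sum_{I\in\D_\ell}|\int_I\chi_1|^2$ is $0$ for $\ell=0$, is $2/\pi^2$ for $\ell=1$, and is at most $2^{-\ell}$ in general. Hence
\[
\Big\|\int g\phi\Big\|^2\le\Big(\gamma^2\Big(\frac2{\pi^2}+\frac12\Big)\Big)^d\le\Big(\frac{3\gamma^2}4\Big)^d=\frac1n .
\]
Let $F$ be a vector-valued function with $\|F\|\le1$ everywhere. The derivations of \eqref{eq:orth} and \eqref{eq:round} apply to each component of $F$, with $\bth=\mathbf 0$ and $r$ equal to that component. They give $\E\|\err(A_{T-1},F)\|^2=O(1/n)$. Since $U_i$ is a uniformly random subset of $A_{T-1}$ of size $q_i$, it follows that $\E\|\err(U_i,F)\|^2=O(1/q_i)$.

Let $\psi=\phi/\sqrt{2P}$, and let $\avg$ denote the average over $U_i$. Then
\[
\bmu_i:=\E\big[a_i\big(\psi(\bz_{2i-1})-\psi(\bz_{2i})\big)\,\big|\,U_i\big]=\frac{2q_i}{q_i-1}\big(\avg(g\psi)-\avg(g)\,\avg(\psi)\big).
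\]
Taking $F=g\psi$ and $F=g$, and using $\int g=0$, we obtain $\E\|\bmu_i\|=O(q_i^{-1/2})$. The same formula for a random pair gives $\E|a_i|^2\ge2-2\,\E|\err(A_{T-1},g)|^2=2-o(1)$.

\smallskip
\noindent\textbf{The Last Walk.}
Consider one extended run on this list, with parameter $\lambda\ge30\log n$, and let $S_i=\sum_{j\le i}c_ja_j$. Given the list and the earlier signs, $c_i$ has mean $-\langle\bw_{i-1},\bv_i\rangle/\lambda$, and only the box coordinates contribute to this inner product. Moreover, $S_{i-1}$ and $\bw_{i-1}$ do not depend on the order within $U_i$. Expanding the square and averaging over that order gives
\[
\E|S_n|^2=\sum_{i=1}^n\E|c_ia_i|^2-\frac2\lambda\,\mathrm{Re}\sum_{i=1}^n\E\big[\,\overline{S_{i-1}}\,\langle\bw_{i-1},(\mathbf 0,\bmu_i)\rangle\big].
\]
For every list, $|c_i|=1$ with probability at least $1/2$, so the first sum is at least $(1-o(1))n$. Given the list, Lemma~\ref{lem:walk} bounds the second moments of $S_{i-1}$ and $\langle\bw_{i-1},(\mathbf 0,\bmu_i)\rangle$ by $8n$ and $\lambda\|\bmu_i\|^2$. By Cauchy--Schwarz, the second term has modulus
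\[
O\Big(\sqrt{n/\lambda}\,\sum_{i=1}^nq_i^{-1/2}\Big)=O(n/\sqrt\lambda)=o(n).
\]
Finally, Lemma~\ref{lem:walk} gives $\E|S_n|^4=O(n^2)$, and the run fails with probability at most $1/(2n)$ by \eqref{eq:fail}. So failed runs contribute only $O(\sqrt n)$ to $\E|S_n|^2$. Given the list, $\disc_{T-1}(g)$ has the law of $S_n$ conditioned on success, and therefore
\[
\E|\disc_{T-1}(g)|^2\ge\E\big[|S_n|^2\,\ind_{\text{success}}\big]\ge(1-o(1))n. \qedhere
\]
\end{proof}

\end{document}
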